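# Integrated variance designs and the Christoffel function: connections between Gaussian process regression and Gaussian quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines where the points of a large design must lie if it nearly minimizes the integrated posterior variance (IVAR) of a smooth Gaussian process. First, for Mercer kernels with rapidly decaying eigenvalues and enough multipliers, we show in every dimension that all nearly optimal designs follow the Christoffel function of the kernel eigenfunctions. Second, we treat the squared exponential and Mehler kernels and identify the limits. For the squared exponential kernel the limit is the equilibrium measure of the domain, whatever the input density and correlation length. An $N$-point design with any other limit, such as a uniform design on a cube, has IVAR at least $\exp(cN^{1/d})$ times the optimum. Finally, for the squared exponential kernel on an interval, we show that every stationary point of the IVAR is asymptotically a global minimizer and an orthogonalizing quadrature rule. On these designs Gaussian process regression and pseudospectral approximation agree in the limit.

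## 1. Introduction

A Gaussian process (GP) surrogate for an expensive simulation is built from a limited number of runs, and its accuracy depends on where they are placed. A standard choice, going back to Sacks, Welch, Mitchell, and Wynn [22], is to minimize the integrated posterior variance, also called the integrated mean squared error. The kernels used in this setting are often infinitely smooth. For such kernels the minimizers have been studied mainly by computing them.

Gorodetsky and Marzouk [12] minimized the IVAR by gradient methods and compared the resulting surrogates with pseudospectral approximation. Their designs were well spaced, avoided boundary clustering, and had slowly growing Lebesgue constants. They asked how such designs relate to quadrature rules that orthogonalize the kernel eigenfunctions, and when the two approximation methods coincide. We study these questions for a fixed kernel, noise-free data, and a growing number $N$ of points.

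We make three contributions. First, we prove a general limit law: under two structural assumptions on the kernel, every nearly optimal design is distributed like $N^{-1}\sum_{i\le N}\phi_i^2\,d\mu$, where $\phi_i$ are the Mercer eigenfunctions and $\mu$ is the input measure. With orthogonal polynomials in place of the $\phi_i$, this is the classical law of Gauss nodes. Second, we prove the law for the squared exponential and Mehler kernels, which fall outside those assumptions, and compute the limits. In particular, boundary clustering on a cube or ball is eventually *necessary* for a small IVAR. Third, in one dimension we show that stationarity of the squared exponential IVAR forces asymptotic discrete orthogonality, stability, and global optimality.

For processes of finite smoothness on an interval, the theory begun by Sacks and Ylvisaker [23] gives optimal design densities that involve a power of the input density; see [21]. For smooth kernels the evidence has been indirect. In one variable, Gaussian kernel interpolation has been related to potential theory and to the node polynomial [19, 15], and optimal kernel quadrature tends to Gaussian quadrature as the kernel becomes flat [16]. Oversampling near the boundary improves the known upper bounds [20]. Bandoni, Robert, and Stoehr [2] recently suggested, in the context of quadrature, that the geometry of the domain should govern optimal designs for infinitely smooth kernels. Sampling from the Christoffel function is also known to be sufficient for least squares with oversampling [9, 18]. We know of no earlier limit law for IVAR-optimal designs with an infinitely smooth kernel in several variables.

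The closest necessary conditions are of two kinds. Density theorems in the style of Landau [17, 6, 1] assume stable sampling or interpolation. Equidistribution theorems for Fekete points and $D$-optimal designs [5, 8] assume a nearly maximal determinant. A small IVAR implies neither, because nearly coincident points can be as informative as separated ones. Our argument uses only the value of the IVAR.

The paper has two parts. The first reviews GP regression (Section 2) and gives the limit laws (Section 3). The second compares IVAR designs with pseudospectral approximation (Section 4). Proofs are in the appendices.

## 2. Gaussian process regression

Let $\mathcal U\subseteq\mathbb R^d$ be a closed set of feasible inputs, and let $\mu$ be a probability measure with infinite support $\mathcal X\subseteq\mathcal U$. The prior has mean zero and a continuous, strictly positive definite kernel $K$ on $\mathcal U$, with $\int K(x,x)\,d\mu<\infty$. We write $H$ for its reproducing kernel Hilbert space, $\|\cdot\|$ for the norm of $L^2_\mu$, and $\mathcal P_k$ for the polynomials of total degree at most $k$.

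A design $\mathbf x$ consists of $N$ distinct points of $\mathcal U$, and its empirical measure is $\nu_{\mathbf x}=N^{-1}\sum_j\delta_{x_j}$. Let $P$ be the orthogonal projection of $H$ onto $V=\operatorname{span}\{K(\cdot,x_j)\}$. The posterior mean and variance are
$$Pf=\sum_j f(x_j)u_j,\qquad c(x|\mathbf x)=\|(I-P)K(\cdot,x)\|_H^2,$$
where the cardinal functions $u_j\in V$ satisfy $u_j(x_k)=\delta_{jk}$. The first formula defines $Pf$ for any function $f$.

### 2.1. Mercer eigenfunctions and the Christoffel measure

On $\mathcal X$ we have $K(x,y)=\sum_i\lambda_i\phi_i(x)\phi_i(y)$, with $\lambda_1\ge\lambda_2\ge\dots>0$ and $\phi_i$ orthonormal in $L^2_\mu$. The eigenvalue equation extends $\phi_i$ to $\mathcal U$, and the functions $\sqrt{\lambda_i}\phi_i$ are orthonormal in $H$. Let $\Pi$ be the $L^2_\mu$ projection onto $E_N=\operatorname{span}\{\phi_1,\dots,\phi_N\}$, so that $\|(I-\Pi)f\|^2\le\lambda_{N+1}\|f\|_H^2$. The *Christoffel measure* and the spectral tail are
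$$d\kappa_N=\frac1N\sum_{i\le N}\phi_i^2\,d\mu,\qquad \tau_N=\sum_{i>N}\lambda_i .$$

### 2.2. Integrated variance

The IVAR is $J(\mathbf x)=\int c(x|\mathbf x)\,d\mu(x)$. It is the squared Hilbert–Schmidt norm of $I-P:H\to L^2_\mu$. Its infimum $J_N^*$ over $N$-point designs satisfies
$$\tau_N\le J_N^*\le\frac{N+1}{N+1-m}\,\tau_m\qquad(0\le m\le N).\tag{1}$$
The lower bound holds because $P$ has rank $N$. The upper bound is the volume sampling estimate [13, 4], whose proof we recall.

Let $D(\mathbf x)=\det[K(x_i,x_j)]$. Then $D(\mathbf x\cup\{x\})=D(\mathbf x)c(x|\mathbf x)$ and $\int D\,d\mu^N=N!\,e_N$, where $e_N$ is the elementary symmetric function of the eigenvalues. The $D$-weighted average of $J$ is therefore $(N+1)e_{N+1}/e_N$. Any $N+1$ indices include at least $N+1-m$ that exceed $m$, so $(N+1-m)e_{N+1}\le e_N\tau_m$.

## 3. Limiting distribution of IVAR designs

### 3.1. A determinant inequality

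All of our limit laws follow from one inequality, valid for any design and any $N$. Its proof is given in Appendix A.

**Theorem 1.** *Let $\mathbf x$ be an $N$-point design and put $J=J(\mathbf x)$. Suppose that a continuous function $g\ge1$ on $\mathcal U$ and a number $B\ge1$ satisfy*
$$\|gf\|_H\le B\|f\|_H\ \ (f\in V),\qquad \int_{\{g>B\}}g(x)^2K(x,x)\,d\mu\le\frac{B^2J}{N}.\tag{2}$$
*Let $1\le m\le N$, $\eta^2=J/(N\lambda_m)$, and $1-m/N+2\eta^2\le\delta\le1$. Then*
$$\int\log g^2\,d\nu_{\mathbf x}-\log\int g^2\,d\kappa_N\le10B\eta+\delta\log\frac{67B^2}{\delta}.\tag{3}$$

The operator $f\mapsto P(gf)$ on $V$ has eigenvalues $g(x_j)$, just as a Jacobi matrix has the Gauss nodes as eigenvalues [11]. A small IVAR means that this operator is close to true multiplication by $g$ in most directions. The remaining directions enter its determinant only through $\log B$.

To read off the distribution of the points, take $g=1+sq$ with $s>0$ and $0\le q\le1$. Since $\log g^2\ge2sq-s^2$ and $\log y\le y-1$,
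$$2s\int q\,d(\nu_{\mathbf x}-\kappa_N)-2s^2\le\text{left side of (3)}.\tag{4}$$
A similar linearization is used for Fekete points in [5].

### 3.2. Kernels with rapidly decaying eigenvalues

A function $q$ is a *multiplier* if $qH\subseteq H$. We consider two assumptions.

- **(A1)** The set $\mathcal U$ is compact, and the multipliers are dense in $C(\mathcal U)$.
- **(A2)** For every $\delta>0$, $\lambda_{\lceil(1+\delta)n\rceil}/\lambda_n\to0$.

We call a sequence of $N$-point designs $\mathbf x_N$ *efficient* if $J(\mathbf x_N)=O(J^*_{\lfloor(1-\delta)N\rfloor})$ for every $\delta\in(0,1)$. Minimizers are efficient, as are designs within a constant factor of the infimum and designs that waste only $o(N)$ points.

**Theorem 2.** *Under (A1) and (A2), every efficient sequence satisfies $\int q\,d(\nu_{\mathbf x_N}-\kappa_N)\to0$ for all $q\in C(\mathcal U)$.*

The theorem assumes no stationarity, no regularity of the domain, and no separation of the points. It says that a design whose distribution stays away from $\kappa_N$ wastes a fixed fraction of its budget. The next result checks the assumptions for a standard family. Both proofs are in Appendix B.

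**Proposition 3.** *Let $\mathcal U$ be compact, and let $\mu$ dominate a positive multiple of Lebesgue measure on some cube. Let $K$ be stationary, with a spectral density $\rho$ that is locally bounded away from zero and satisfies $\rho(\omega)\sim C|\omega|^be^{-a|\omega|}$ as $|\omega|\to\infty$, where $a,C>0$. Then (A1) and (A2) hold.*

This covers the rational quadratic and inverse multiquadric kernels $(1+|x-y|^2/l^2)^{-\beta}$ for all $\beta>0$.

### 3.3. Squared exponential kernel

For $K(x,y)=\exp(-|x-y|^2/2l^2)$, the only multipliers on a domain are the constants. However, polynomials $g$ satisfy (2) with $B$ polynomial in $N$, uniformly over all designs, and this suffices.

Let $\mu_{\rm eq}$ be the pluripotential equilibrium measure of $\mathcal X$, viewed as a subset of $\mathbb C^d$. On a cube it is a product of arcsine laws, and on the unit ball its density is proportional to $(1-|x|^2)^{-1/2}$ [3]. Let $W_1$ denote the Wasserstein distance. The following theorem is proved in Appendix C.

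**Theorem 4.** *Let $K$ be squared exponential. Let $\mathcal X$ be the closure of a bounded Lipschitz domain, let $\mu$ have a density bounded away from zero on $\mathcal X$, and let $\mathcal U$ be compact. Then $\kappa_N\to\mu_{\rm eq}$ weakly. If $\nu_{\mathbf x_N}\to\nu$ weakly along some sequence of $N$, then along that sequence*
$$\liminf\ \frac1{N^{1/d}}\log\frac{J(\mathbf x_N)}{J_N^*}\ \ge\ c_d\left(\frac{W_1(\nu,\mu_{\rm eq})}{\operatorname{diam}\mathcal U}\right)^3,$$
*where $c_d>0$ depends only on $d$. In particular, $J(\mathbf x_N)\le e^{o(N^{1/d})}J_N^*$ implies $\nu_{\mathbf x_N}\to\mu_{\rm eq}$.*

The limit depends on neither the correlation length nor the input density, although both appear in the objective. On a disk, the outer tenth of the radius holds 19% of the area but receives about 44% of the optimal points. On a cube or ball, every asymptotically uniform design, including grids and low-discrepancy sequences, loses a factor of at least $\exp(cN^{1/d})$. The even spacing seen in [12] for moderate $N$ therefore cannot persist in the noise-free limit.

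### 3.4. Mehler kernel

Now let $\mathcal U=\mathbb R^d$, let $\mu$ be standard Gaussian, and take the tensorized Mehler kernel used in [12],
$$K(x,y)=\prod_{i=1}^d\frac1{\sqrt{1-t_i^2}}\exp\left(-\frac{t_i^2(x^{(i)})^2-2t_ix^{(i)}y^{(i)}+t_i^2(y^{(i)})^2}{2(1-t_i^2)}\right),\qquad 0<t_i<1 .$$
Its eigenfunctions are products of normalized Hermite polynomials. Its eigenvalues are $e^{-a\cdot\alpha}$ for $\alpha\in\mathbb N_0^d$, where $a_i=\log(1/t_i)$. Put $L_N=(d!\,a_1\cdots a_dN)^{1/d}$.

**Theorem 5.** *Suppose that $\log(J(\mathbf x_N)/J_N^*)=o(N^{1/d}/\log N)$. In the coordinates $y^{(i)}=x^{(i)}\sqrt{a_i/(4L_N)}$, both $\nu_{\mathbf x_N}$ and $\kappa_N$ converge weakly to the probability measure on the unit ball with density proportional to $(1-|y|^2)^{d/2}$.*

The proof is in Appendix D. Optimal points thus fill an ellipsoid with semiaxes $2\sqrt{L_N/a_i}$, and most of them lie far in the tails of $\mu$. For $d=1$ the limit is the semicircle law of the Gauss–Hermite nodes, with the same scaling. For $d\ge2$ it is not a product measure, so no tensor grid attains it.

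## 4. Comparisons with pseudospectral approximation

Given nodes $x_k$ and weights $w_k$, the pseudospectral approximation in the first $N$ eigenfunctions is
$$\hat f_N=\sum_{i\le N}\Big(\sum_kw_kf(x_k)\phi_i(x_k)\Big)\phi_i .$$
The rule is *orthogonalizing* if the matrix $\mathbf M=[\sum_kw_k\phi_i(x_k)\phi_j(x_k)]_{i,j\le N}$ is the identity. The comparison in [12] assumes that an orthogonalizing rule is given. We show that in one dimension IVAR optimization produces one asymptotically. Call a design *stationary* if $\nabla J(\mathbf x)=0$.

**Theorem 6.** *Let $K$ be squared exponential, let $\mathcal U$ be a compact interval, and let $\mu$ be any probability measure on $\mathcal U$ with infinite support. For large $N$, the infimum $J_N^*$ is attained and every minimizer is stationary. With $w_k=\|u_k\|^2$, the following hold uniformly over all stationary designs as $N\to\infty$.*

1. *$J(\mathbf x)=(1+o(1))\tau_N$.*
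2. *$\mathbf M\to I$ in operator norm.*
3. *For $f\in C(\mathcal U)$, $\|Pf-\hat f_N\|\le o(1)\|f\|_\infty$ and $\|Pf\|\le C\|f\|_\infty$. Moreover, $\|Pf-f\|\to0$.*
4. *If $\mu$ has a density bounded away from zero on $\mathcal U$, the Lebesgue constant $\max_{\mathcal U}\sum_j|u_j|$ is $O(N)$.*

The proof is in Appendix E. By the first statement there are asymptotically no poor stationary points, and $N$ function values do as well as any $N$ linear measurements. The third is the analogue of the Erdős–Turán theorem for Gauss nodes [10]. The fourth gives a polynomial bound for the Lebesgue constants computed in [12].

We do not expect the second statement to extend to $d\ge2$. Even for polynomials on the ball, orthogonal bases of reproducing kernels do not exist in high degree [1]; see [14] for related redundancy bounds.

## 5. Conclusion

We have shown that a small integrated variance, by itself, fixes the distribution of a design for a wide range of smooth kernels. That distribution is the one associated with Gaussian quadrature for the kernel eigenfunctions. For the squared exponential kernel in one dimension, the correspondence extends to discrete orthogonality and to the surrogates themselves.

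These results are asymptotic, and they do not cover a fixed positive nugget or re-estimated hyperparameters. They apply to greedy IVAR designs only if those designs meet the stated accuracy conditions, which we have not proved. We also do not know whether the logarithm in Theorem 5 is needed.

## Appendix A. Proof of Theorem 1

Divide $g$ by $(\int g^2d\kappa_N)^{1/2}\ge1$. This preserves (2) and the left side of (3), and we will not use $g\ge1$ again. So we may assume $\int g^2d\kappa_N=1$.

Define $A:V\to V$ by $Af=P(gf)$. Since $Au_j=g(x_j)u_j$, we have $\det A=\prod_jg(x_j)$.

Choose an $H$-orthonormal basis $v_j$ of $V$ that is also orthogonal in $L^2_\mu$, with $\theta_j=\|v_j\|^2$ nonincreasing. The min–max principle gives $\theta_j\le\lambda_j$, and $J=\sum_i\lambda_i-\sum_j\theta_j$. Let $S=\{j:\theta_j\ge\lambda_m/2\}$. Each $j\le m$ outside $S$ contributes at least $\lambda_m/2$ to $J$. Hence
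$$N-|S|\le N-m+2\eta^2N\le\delta N.$$

Put $\varepsilon^2=J/N$ and $|f|_*^2=\|f\|^2+\varepsilon^2\|f\|_H^2$. The $v_j$ are orthogonal for this norm, so Hadamard's inequality gives
$$\prod_jg(x_j)\le\prod_ja_j,\qquad a_j=|Av_j|_*/|v_j|_* .$$
Set $r_j=\|(I-P)(gv_j)\|$. By (2) and the Hilbert–Schmidt description of $J$,
$$|Av_j|_*\le\|gv_j\|+r_j+\varepsilon B,\qquad\sum_jr_j^2\le B^2J.\tag{5}$$
Since $f(x)^2\le K(x,x)\|f\|_H^2$, the second condition in (2) gives $\|gf\|\le B|f|_*$. Thus $a_j\le2B+r_j/\varepsilon$, and
$$\sum_{j\le N}a_j^2\le9B^2N.\tag{6}$$

For $j\in S$, split $gv_j=g\Pi v_j+g(I-\Pi)v_j$. Bessel's inequality, applied pointwise first in $L^2_\mu$ and then in $H$, yields
$$\sum_{j\in S}\frac{\|g\Pi v_j\|^2}{\theta_j}\le\sum_{i\le N}\|g\phi_i\|^2=N,$$
$$\sum_j\|g(I-\Pi)v_j\|^2\le\int g^2\sum_{i>N}\lambda_i\phi_i^2\,d\mu\le B^2\tau_N+\frac{B^2J}N\le2B^2J .$$
On $S$ we have $|v_j|_*^2\ge\theta_j\ge\lambda_m/2$. So (5) and Minkowski's inequality give
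$$\Big(\sum_{j\in S}a_j^2\Big)^{1/2}\le\sqrt N+(2+\sqrt2)B\sqrt{2J/\lambda_m}\le\sqrt N(1+5B\eta).\tag{7}$$

Finally use $\log a^2\le\log c+a^2/c-1$. With $c=(1+5B\eta)^2$, (7) bounds the sum of $\log a_j^2$ over $S$ by $10B\eta N+\delta N$. With $c=9B^2/\delta$, (6) bounds the sum over the other indices by $\delta N\log(9B^2/\delta)+\delta N$. Since $9e^2<67$, this proves (3). ∎

## Appendix B. Proofs of Theorem 2 and Proposition 3

**Proof of Theorem 2.** By (A2), $\lambda_{2n}\le\lambda_n/4$ for large $n$, and summing over dyadic blocks gives $\tau_n\le2n\lambda_n$. For $n=\lceil(1+\varepsilon)m\rceil$ we then have
$$\tau_m\le(n-m)\lambda_m+2n\lambda_n=(\varepsilon+o(1))m\lambda_m.$$
Hence $\tau_m=o(m\lambda_m)$.

Fix $\delta\in(0,1/3)$ and put $m=\lceil(1-2\delta)N\rceil$. Efficiency and (1) give $J(\mathbf x_N)=O(\tau_m)$, so $\eta\to0$.

Let $q$ be a multiplier with $0\le q\le1$, and let $g=1+sq$. By the closed graph theorem, (2) holds with a constant $B\ge\max g$ independent of $N$. Theorem 1, with $3\delta$ in place of $\delta$, and (4) give
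$$2s\limsup_N\int q\,d(\nu_{\mathbf x_N}-\kappa_N)\le2s^2+3\delta\log\frac{67B^2}{3\delta}.$$
Let $\delta\to0$, divide by $s$, and let $s\to0$. Applying the result also to $1-q$ shows that the integral tends to zero. Linearity and (A1) extend this to $C(\mathcal U)$. ∎

**Proof of Proposition 3.** On $\mathbb R^d$, the squared norm of $H$ is proportional to $\int|\hat f|^2/\rho$. Let $q$ be real with $\hat q\in C_c^\infty$, and split $\hat f$ at a large ball. The inner part is integrable, so its convolution with $\hat q$ is bounded and compactly supported. On the outer part, $\rho(\omega)/\rho(\omega+\xi)$ is bounded for $\xi\in\operatorname{supp}\hat q$, and Minkowski's inequality applies. Thus $q$ is a multiplier. Such functions are dense in $C(\mathcal U)$, which proves (A1).

*Counting eigenvalues.* Let $n(L)=\#\{i:\lambda_i\ge e^{-L}\}$. The unit ball of $H$ is bounded and holomorphic in a complex neighborhood of $\mathcal X$. Piecewise Taylor approximation therefore gives $\lambda_i\le C\exp(-ci^{1/d})$.

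Conversely, multiply the trigonometric polynomials of degree $k$ on the cube by a fixed $q$ as above that is positive on the cube. These functions satisfy $\|f\|_H\le e^{Ck}\|f\|$. It follows that $n(L)\asymp L^d$. So (A2) follows once we show
$$n(L+1)-n(L-1)=o(L^d).\tag{8}$$

A compactly supported integrable spectral density has eigenvalues at most $C\exp(-ci^{1/d}\log i)$, again by Taylor's theorem. Its counting function is $o(L^d)$. By Weyl's inequalities, changing $\rho$ on a ball does not affect (8). We may therefore assume that $\rho$ is also bounded.

*Submodularity.* For a density $\sigma\ge0$, let $T_\sigma$ be the associated integral operator on complex $L^2_\mu$, and put $F(\sigma)=\log\det(I+T_\sigma)$. Translating $\sigma$ conjugates $T_\sigma$ by a unitary operator and leaves $F$ unchanged. For $\sigma'\ge0$, the increment
$$F(\sigma+\sigma')-F(\sigma)=\int_0^1\operatorname{tr}\big[(I+T_\sigma+tT_{\sigma'})^{-1}T_{\sigma'}\big]dt\tag{9}$$
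is nonnegative and nonincreasing in $\sigma$. This is the familiar submodularity of the log determinant. Replacing two densities by their minimum and maximum therefore cannot increase the sum of their $F$-values. By iteration, the same holds when finitely many densities are sorted pointwise.

Fix $\varepsilon>0$. Take one point from each cell of a fine equal-area partition of the unit sphere, together with the antipodes, and call these $\xi_1,\dots,\xi_M$. For $d=1$ take $\pm1$. For every unit vector $\theta$, the sorted numbers $a\xi_k\cdot\theta$ are then within $\varepsilon$ of the numbers $s_1\le\dots\le s_M$ obtained for one fixed $\theta$. The $s_k$ lie in $[-a,a]$, have mean zero, and have mean square at least $a^2/(2d)$.

Outside a large ball $D$, the $k$th smallest of the translates $\rho(\cdot+\xi_j)$ is at least $e^{s_k-2\varepsilon}\rho$. Inside $D$ it is at least $c_\varepsilon\rho$, for some $0<c_\varepsilon\le e^{-a-2\varepsilon}$. Multiply all densities by $e^L$. By (9), raising the factor $c_\varepsilon$ to $e^{s_k-2\varepsilon}$ on $D$ increases $F$ by at most
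$$F(e^{L+a}\rho1_D)-F(c_\varepsilon e^L\rho1_D)=o(L^d),$$
where we used the eigenvalue bound for compactly supported densities. With $\Phi(L)=\sum_i\log(1+e^L\lambda_i)$, sorting thus gives
$$\frac1M\sum_k\Phi(L+s_k-2\varepsilon)\le\Phi(L)+o(L^d).$$
Since $\Phi'(L)=O(L^d)$,
$$\frac1M\sum_k\Phi(L+s_k)-\Phi(L)\le C\varepsilon L^d+o(L^d).$$
By convexity, every eigenvalue contributes a nonnegative amount to the left side. Those with $|L+\log\lambda_i|\le1$ each contribute at least a positive constant independent of $\varepsilon$. This proves (8). ∎

## Appendix C. Proof of Theorem 4

After rescaling the coordinates, both the squared exponential and Mehler kernels have the form $G(x)G(y)e^{x\cdot y}$ with $G>0$. Then $H=G\mathcal F$ isometrically, where $\mathcal F$ is the Fock space of entire functions $F=\sum c_\alpha z^\alpha$ with norm
$$\|F\|_{\mathcal F}^2=\sum\alpha!\,|c_\alpha|^2=\pi^{-d}\int_{\mathbb C^d}|F|^2e^{-|z|^2}.$$
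Real functions correspond to real coefficients. The adjoint of multiplication by $z^{(i)}$ is $\partial_i$, and $\|z^{(i)}F\|_{\mathcal F}^2=\|\partial_iF\|_{\mathcal F}^2+\|F\|_{\mathcal F}^2$. We have $V=GV_0$, where $V_0=\operatorname{span}\{e^{x_j\cdot z}\}$.

**Lemma 7.** *Let $b_1,\dots,b_N$ be obtained from the functions $e^{x_j\cdot z}$ by Gram–Schmidt.*

*(a) The matrix $\mathbf C$ of $\partial_i$ in this basis is upper triangular with diagonal entries $x_j^{(i)}$, and $\sum_{j\le k<j'}\mathbf C_{jj'}^2\le k$ for each $k$. Its strictly upper part has norm at most $N$.*

*(b) If the points lie in $[-R,R]^d$, then $\|z^\alpha F\|_{\mathcal F}\le C_\alpha(N+R)^{|\alpha|}\|F\|_{\mathcal F}$ for $F\in V_0$.*

*Proof.* The exponentials are eigenvectors of $\partial_i$, which gives the triangular form. The squared norm of row $j$ is at most $\|z^{(i)}b_j\|_{\mathcal F}^2$, which is one plus the squared norm of column $j$. Sum over $j\le k$ and cancel the leading $k\times k$ block to obtain the stated bound. Summing that bound over $k$ shows that the strictly upper part has Frobenius norm at most $N$.

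For (b), the commutation relation writes $\|z^\alpha F\|_{\mathcal F}^2$ as a fixed combination of $\|\partial^\beta F\|_{\mathcal F}^2$ with $\beta\le\alpha$. Each $\partial_i$ has norm at most $N+R$ on $V_0$. ∎

The statement of Theorem 4 is invariant under dilation, so we take $l=1$ and $G=e^{-|x|^2/2}$. Define $n$ by $\dim\mathcal P_{n-1}<N\le\dim\mathcal P_n$, so that $N\sim n^d/d!$. Constants $C$ below are independent of $N$ and of the design.

*Step 1: eigenvalue bounds.* Expansion in Legendre polynomials on a cube in $\mathcal X$ bounds the coefficients of $p\in\mathcal P_k$ by $C^k\|Gp\|$, for $k\ge1$. Also $\sum_{|\alpha|=j}x^{2\alpha}/\alpha!=|x|^{2j}/j!$. Hence
$$\|Gp\|_H^2\le C^kk!\,\|Gp\|^2\ \ (p\in\mathcal P_k),\qquad\sum_{|\alpha|\ge k}\frac{\|Gx^\alpha\|^2}{\alpha!}\le\frac{C^k}{k!}.\tag{10}$$
It follows that $\lambda_N\ge C^{-n}/n!$ and $\tau_N\le C^n/n!$. For $k=2n$ and large $N$, the sum in (10) is at most $\lambda_N/2$. Consequently $\tau_N\le CN\lambda_N$, and (1) gives $J_N^*\le CN^2\lambda_N$.

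By the same tail bound and Weyl's inequality, there is an $N$-dimensional space of polynomials $p$ of degree less than $2n$ on which $\|Gp\|^2\ge\frac12\lambda_N\|Gp\|_H^2$. Requiring $p=(x^{(1)})^j\tilde p$ imposes at most $j(2n)^{d-1}$ linear conditions. For such $p$,
$$\|Gp\|_H^2\ge j!\,\|G\tilde p\|_H^2,\qquad\|Gp\|^2\le C^j\|G\tilde p\|^2.$$
Applying the min–max principle to the functions $G\tilde p$, we obtain
$$\lambda_m\ge\tfrac12C^{-j}j!\,\lambda_N\qquad\text{whenever } m=N-j(2n)^{d-1}\ge1.\tag{11}$$

*Step 2: the Christoffel measure.* We use the following theorem of Berman, Boucksom, and Witt Nyström [5, Theorem B]; see also [7, Section 5]. Let $\mu'$ be a finite measure on a nonpluripolar compact set $\mathcal X$, with $\sup_{\mathcal X}|p|\le e^{o(k)}\|p\|_{L^2(\mu')}$ for $p\in\mathcal P_k$. If $p_i$ is an orthonormal basis of $\mathcal P_k$ in $L^2(\mu')$, then $(\dim\mathcal P_k)^{-1}\sum p_i^2\,d\mu'\to\mu_{\rm eq}$ weakly.

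Our $\mathcal X$ is nonpluripolar because it has interior in $\mathbb R^d$. The norm condition holds for $\mu'=G^2\mu$, with a polynomial factor, by the Nikolskii inequality on Lipschitz domains.

Take $k=\lfloor(1-\varepsilon)n\rfloor$. By (10), $\|(I-\Pi)(Gp_i)\|^2\le C^nk!/n!\to0$, uniformly in $i$. For continuous $h\ge0$, the inequalities of Minkowski and Bessel give
$$\Big(\sum_i\int h\,(Gp_i)^2d\mu\Big)^{1/2}\le\Big(N\int h\,d\kappa_N\Big)^{1/2}+o(\sqrt N).$$
Every weak limit of $\kappa_N$ thus dominates $(1-\varepsilon)^d\mu_{\rm eq}$ for all $\varepsilon>0$. Being a probability measure, it equals $\mu_{\rm eq}$.

*Step 3: the design.* Suppose that $J(\mathbf x_N)\le e^{\beta n}J_N^*$ along a subsequence, where $\beta>0$. Take $j=\lceil2\beta n/\log n\rceil$ in (11). Since $\log j!\sim2\beta n$, we have $\eta^2\le e^{-\beta n+o(n)}$. In Theorem 1 we may therefore take $\delta=C_d\beta/\log n$.

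Let $W=W_1(\nu,\mu_{\rm eq})/\operatorname{diam}\mathcal U$, and assume $W>0$. Kantorovich duality and Jackson's theorem on a cube containing $\mathcal U$ provide a polynomial $q$ of degree $k\le C_d/W$ with
$$0\le q\le1\text{ on }\mathcal U,\qquad\Delta:=\int q\,d(\nu-\mu_{\rm eq})\ge W/C_d.$$
By Lemma 7(b), $g=1+\Delta q/2$ satisfies (2) with $B=C_gN^k$. The right side of (3) then tends to $2dkC_d\beta$. By (4) and Step 2, $\Delta^2/2\le2dkC_d\beta$. Hence $\beta\ge c_dW^3$, which proves the theorem. ∎

## Appendix D. Proof of Theorem 5

*Step 1: the spectrum.* Counting lattice points in a simplex gives $\log\lambda_N=-L_N+O(1)$. By (1) and the hypothesis, $J(\mathbf x_N)\le e^{\beta_N}\lambda_N$ for some $\beta_N=o(L_N/\log N)$. We may enlarge $\beta_N$ so that $\beta_N/\log N\to\infty$.

The normalized Hermite polynomials satisfy $x\psi_k=\sqrt{k+1}\,\psi_{k+1}+\sqrt k\,\psi_{k-1}$. The odd moments of $\psi_k^2d\mu$ therefore vanish, and its moment of order $2j$ is $\binom{2j}jk^j+O((k+1)^{j-1})$.

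By Riemann sums, the moments of $\kappa_N$ in the $y$ coordinates converge to those of $(\sqrt{s_i}\cos\vartheta_i)_{i\le d}$. Here $s$ is uniform on $\{s_i\ge0,\ \sum s_i\le1\}$, and the angles are independent and uniform. This law $\kappa$ is the projection to $\mathbb R^d$ of the uniform measure on the unit ball of $\mathbb R^{2d}$, so it has the stated density. Since it has compact support, $\kappa_N\to\kappa$ weakly as well.

*Step 2: removing distant points.* Work in the coordinates of Appendix C. Let $F'$ and $F''$ be combinations of at most $N+1$ exponentials each. Suppose that the nodes of $F'$ have $i$th coordinate at most $r$, and those of $F''$ have $i$th coordinate at least $r+D$. Lemma 7(a) bounds the numerical range of $\partial_i$ on each span, so
$$\|e^{\partial_i}F'\|_{\mathcal F}\le e^{r+N+1}\|F'\|_{\mathcal F},\qquad\|e^{-\partial_i}F''\|_{\mathcal F}\le e^{-r-D+N+1}\|F''\|_{\mathcal F}.$$
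Direct calculation on exponentials gives
$$\langle F',F''\rangle=\langle e^{\partial_i}F',e^{-z^{(i)}}F''\rangle,\qquad\|e^{-z^{(i)}}F''\|_{\mathcal F}=e^{1/2}\|e^{-\partial_i}F''\|_{\mathcal F}.$$
For $D=2N+4$, the cosine of the angle between $F'$ and $F''$ is thus at most $1/2$ in absolute value. In particular $\|F'-F''\|_{\mathcal F}^2\ge\frac34\|F'\|_{\mathcal F}^2$.

By the pigeonhole principle there is $r$, with $N\le r\le CN^2$, such that no $|x_j^{(i)}|$ lies in $(r,r+D)$. Delete the points outside $[-r,r]^d$, one half-space at a time. For $x$ in this cube, include $e^{x\cdot z}$ among the exponentials of $F'$. The last inequality shows that each deletion multiplies $c(x|\mathbf x)$ by at most $4/3$.

The measure $K(x,x)\,d\mu$ is a multiple of a Gaussian, so its mass outside the cube is $O(e^{-cN^2})$. The remaining $N'$ points therefore have IVAR at most $Ce^{\beta_N}\lambda_N$. This IVAR is at least $\lambda_{N'+1}$, which forces $N-N'=o(N)$. Replace the deleted points by arbitrary new points of the cube. This neither increases the IVAR nor affects weak limits, so we may assume that all points have size $O(N^2)$ and that $J(\mathbf x_N)\le Ce^{\beta_N}\lambda_N$.

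*Step 3: the design.* Let $g\ge1$ be a fixed polynomial in $y$. Lemma 7(b) and the Gaussian tail bound show that (2) holds with $B=N^C$. Choose $m$ with $L_m=L_N-2\beta_N+O(1)$. Then $\eta^2\le Ce^{-\beta_N}$, and we may take $\delta=o(1/\log N)$. The right side of (3) tends to zero.

Taking $g=1+|y|^2$ shows that the empirical measures are tight. By lower semicontinuity, any weak limit $\nu$ satisfies $\int\log g^2d\nu\le\log\int g^2d\kappa$. Put $g=1+sp^2$ for a polynomial $p$, divide by $s$, and let $s\to0$. Fatou's lemma gives $\int p^2d\nu\le\int p^2d\kappa$.

Taking $p=|y|^{2k}$ with $k\to\infty$ shows that $\nu$ is supported in the closed unit ball. The Weierstrass theorem now gives $\nu\le\kappa$, and hence $\nu=\kappa$. ∎

## Appendix E. Proof of Theorem 6

Take $l=1$, and let $R\ge1$ bound the length of $\mathcal U$. Given $N$ points of $\mathcal U$, place the origin at their mean. Put $G=e^{-x^2/2}$ and $\omega(z)=\prod_j(z-x_j)$. Write $\omega_j$ and $\omega_{jk}$ for $\omega$ with one or two factors deleted.

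Let $\mathcal A$ be the space of entire functions $h$ with finite norm $\|h\|_\omega=\|\omega h\|_{\mathcal F}$, and let $Q$ be its reproducing kernel. For distinct nodes, the functions in $H$ that vanish on the design are those of the form $G\omega h$. The posterior covariance is therefore
$$G(x)\omega(x)\,Q(x,y)\,G(y)\omega(y).\tag{12}$$
Put $F_x=\omega\,Q(\cdot,x)/\sqrt{Q(x,x)}$. Let $\mathbb E_x$ denote expectation under the probability density $\pi^{-1}|F_x|^2e^{-|z|^2}$ on $\mathbb C$.

**Lemma 8.** *Suppose that the roots of $\omega$ lie in $[-R,R]$ and that their sum is at most $R$ in absolute value. The following hold uniformly in $\omega$ and in $x,y\in[-R,R]$.*

*(a) $Q(x,x)\asymp1/N!$ and $Q(x,y)=Q(y,y)\big(1+O(|x-y|N^{-1/2})\big)$.*

*(b) $\mathbb E_x|\omega_j/\omega|$ and $\mathbb E_x|\omega_{jk}/\omega|$ are $O(N^{-1/2})$.*

*(c) If the roots and $x$ are all distinct, then $\mathbb E_x[\omega_j/\omega]=o(N^{-1/2})$ and $\mathbb E_x[\omega_{jk}/\omega]=o(N^{-1})$.*

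*Proof.* For $|z|\ge\sqrt N/2$, expanding the logarithm gives $|\omega(z)|\asymp|z|^N$. Let $\tilde\omega$ be any of $\omega,\omega_j,\omega_{jk}$. Since $\sum_j|z-x_j|^2\le(N+1)(|z|^2+R^2)$, the arithmetic–geometric mean inequality gives $|\tilde\omega(z)|^2\le e^3(|z|^2+R^2)^N$ everywhere.

Fix $\varepsilon\in(0,1/2]$ and let $\Omega=\{|z|>(1-\varepsilon)\sqrt N\}$. Circular means of $|h|^2$ increase with the radius, so the mean at radius $\sqrt N$ is at most $C\|h\|_\omega^2/N!$. By Cauchy's formula, $|h|^2\le C_\varepsilon\|h\|_\omega^2/N!$ off $\Omega$. The lower tail bound for the gamma distribution then gives
$$\int_{\mathbb C\setminus\Omega}|\tilde\omega h|^2e^{-|z|^2}\le C_\varepsilon e^{-c_\varepsilon N}\|h\|_\omega^2.\tag{13}$$

This also applies to $\omega=z^N$. For $h=\sum h_iz^i$ we conclude that $\|h\|_\omega^2\asymp\sum_i|h_i|^2(N+i)!$. So evaluation at $x$ has squared norm comparable to $1/N!$, and the difference of evaluations at $x$ and $y$ has squared norm $O(|x-y|^2/(N+1)!)$. This proves (a). Part (b) is immediate on $\Omega$, and off $\Omega$ it follows from (13) and Cauchy–Schwarz.

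For (c), $F_x$ is, up to sign, the last Gram–Schmidt vector for the nodes $x_1,\dots,x_N,x$. Lemma 7(a), with $k=N$, gives
$$\mathbb E_x|z|^2=1+\|F_x'\|_{\mathcal F}^2\le N+1+x^2.$$
Since $|N/z-\bar z|^2=N^2/|z|^2-2N+|z|^2$, it follows that $\mathbb E_x[1_\Omega|N/z-\bar z|^2]\le C\varepsilon N$ for large $N$. The reproducing property gives $\mathbb E_xz=x$ and $\mathbb E_xz^2=x^2$. By Cauchy–Schwarz, for large $N$,
$$|\mathbb E_x[1_\Omega z^{-1}]|\le C\sqrt\varepsilon\,N^{-1/2},\qquad|\mathbb E_x[1_\Omega z^{-2}]|\le C\sqrt\varepsilon\,N^{-1}.$$
On $\Omega$ we have $\omega_j/\omega=z^{-1}+O(N^{-1})$ and $\omega_{jk}/\omega=z^{-2}+O(N^{-3/2})$. The complement is negligible by (13), and $\varepsilon$ is arbitrary. ∎

*Step 1: first variation and existence.* Define $[p,q]=\int pq\,G^2Q(x,x)\,d\mu$. By (12), $J=[\omega,\omega]$.

All monic polynomials of degree $N$ define the same space $\mathcal A$, with equivalent norms. Multiplication by any polynomial of degree at most $N$ is bounded from $\mathcal A$ to $\mathcal F$. Thus, with the origin held fixed, $J$ extends to a smooth function of the coefficients of $\omega$. Differentiating the inverse of the quadratic form $\|h\|_\omega^2$ in a real direction $p\in\mathcal P_{N-1}$ shows that $Q(x,x)$ has derivative $-2Q(x,x)\operatorname{Re}\mathbb E_x[p/\omega]$. Hence
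$$\tfrac12\,dJ(p)=[\omega,p]-\int\omega^2G^2Q(x,x)\operatorname{Re}\mathbb E_x[p/\omega]\,d\mu .\tag{14}$$

Minimize the extension over the compact set $\mathcal U^N$. Moving a root inward from an endpoint corresponds to $p=\pm\omega_j$ with $[\omega,p]\le-J/R$. Replacing a repeated interior factor $(z-y)^2$ by $(z-y)^2-s$, for $s>0$, corresponds to $p=-\omega_{jk}$ with $[\omega,p]\le-J/R^2$. In both cases the integral in (14) is $O(N^{-1/2})J$ by Lemma 8(b). So for large $N$ every minimizer has distinct interior points and is stationary.

*Step 2: orthogonality of the Lagrange polynomials.* Now let the design be stationary. The derivatives $\partial\omega/\partial x_j=-\omega_j$ span $\mathcal P_{N-1}$, so (14) vanishes for every $p\in\mathcal P_{N-1}$. Lemma 8(c) gives
$$[\omega,\omega_j]=o(N^{-1/2})J,\qquad[\omega_j,\omega_k]=[\omega,\omega_{jk}]=o(N^{-1})J\quad(j\ne k).$$
Since $[\omega_j,\omega_j]\ge J/R^2$, the Gram matrix of the normalized $\omega_j$ is $I+o(1)$ in operator norm. Moreover, the projection $r$ of $\omega$ onto $\mathcal P_{N-1}$ satisfies $[r,r]=o(J)$.

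Let $p_*$ be the monic orthogonal polynomial of degree $N-1$ for $[\cdot,\cdot]$. We have $[\omega_j,p_*]=[p_*,p_*]$ for every $j$, so the Gram matrix bound gives
$$\sum_j[\omega_j,\omega_j]^{-1}\le\frac{1+o(1)}{[p_*,p_*]}.$$
The polynomial $\omega-r$ has the least norm among monic polynomials of degree $N$. Hence $(1-o(1))J\le[xp_*,xp_*]\le R^2[p_*,p_*]$, and therefore
$$\sum_j\frac{J}{[\omega_j,\omega_j]}\le C.\tag{15}$$
By Lemma 8(a), $[p,p]=(1+o(1))Q(0,0)\|Gp\|^2$ uniformly over all polynomials $p$. These orthogonality statements thus transfer to $G\omega_j$ and $G\omega$ in $L^2_\mu$.

*Step 3: orthogonality of the cardinal functions.* Let $Q_j$ be the kernel associated with $\omega_j$, to which Lemma 8 applies with degree $N-1$. By (12), $u_j$ is a multiple of
$$\chi_j=G\omega_j\,Q_j(\cdot,x_j)/Q_j(x_j,x_j).$$
Lemma 8(a) gives
$$|\chi_j-G\omega_j|\le CN^{-1/2}G|\omega|\ \text{ on }\mathcal U,\qquad\|\chi_j\|_H^2\asymp(N-1)!.\tag{16}$$
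With (15), this yields $\sum_j\|\chi_j-G\omega_j\|^2/\|G\omega_j\|^2=O(1/N)$. So every $v\in V$ lies within $o(\|v\|)$ of $G\mathcal P_{N-1}$, and
$$\|v\|^2=(1+o(1))\sum_jw_jv(x_j)^2\qquad(v\in V).\tag{17}$$

Next expand $v$ in the $\chi_j$. Cauchy–Schwarz, (15), and $\|\chi_j\|^2\asymp N!\,[\omega_j,\omega_j]$ give
$$\|v\|_H^2\le C\|v\|^2\sum_j\frac{\|\chi_j\|_H^2}{\|\chi_j\|^2}\le\frac{C\|v\|^2}{NJ}.$$
By the min–max principle, $\lambda_N\ge NJ/C$. Hence
$$\|f-Pf\|^2\le J\|f\|_H^2\le\frac CN\|f\|^2\qquad(f\in E_N).\tag{18}$$

*Step 4: the four statements.* By (18) and Step 3, every $f\in E_N$ is within $o(\|f\|)$ of $G\mathcal P_{N-1}$. By Step 2, $G\omega$ is asymptotically orthogonal to that space, and hence to $E_N$. The function $GF_0$ has unit $H$-norm and equals $(1+o(1))\sqrt{Q(0,0)}\,G\omega$ on $\mathcal U$. Therefore
$$\tau_N\ge\lambda_{N+1}\ge\|(I-\Pi)GF_0\|^2=(1-o(1))J.$$
With (1), this proves statement 1.

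Statement 2 follows from (18) and from (17) applied to $v=Pf$.

For statement 3, apply (17) to $PG$. Since $\|PG\|\le\|G\|_H=1$ and $G$ is bounded below on $\mathcal U$, we get $\sum_jw_j\le C$. Hence $\|Pf\|\le C\|f\|_\infty$. By statement 2, the data $f(x_j)$ are the values of a unique $e\in E_N$, and $\|e\|\le C\|f\|_\infty$. Statement 2 shows that $\|\hat f_N-e\|=o(\|e\|)$, and (18) shows that $\|Pf-e\|=o(\|e\|)$. Convergence of $Pf$ to $f$ follows because $J\to0$ and $H$ is dense in $C(\mathcal U)$.

For statement 4, let $\ell_j=\omega_j/\omega_j(x_j)$. By (16), $|u_j|\le C|\ell_j|$ on $\mathcal U$. Since $\sum_j\ell_j=1$, Step 2 shows that for any choice of signs
$$\Big\|G\sum_j\pm\ell_j\Big\|^2=(1+o(1))\sum_j\|G\ell_j\|^2=(1+o(1))\|G\|^2\le C.$$
The Nikolskii inequality $\|p\|_\infty\le CN\|p\|$ on $\mathcal P_{N-1}$ now gives $\sum_j|\ell_j(x)|\le CN$. ∎
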